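# How many unobserved covariates are too many? Limit laws for shrinkage-corrected adjustment

Claude

*Autonomous unpublished manuscript*

## Summary

The shrinkage correction of McKennan & Nicolae (2019) gives valid inference in the presence of weak unobserved covariates, provided their number $K$ is known. We ask what it does when $K+r$ factors are fitted. We assume Gaussian errors, one covariate of interest, sparse bounded effects, a fixed number of factors that are not too weak, and $p$ genomic units, where $p$ is polynomial in the sample size $n$ and at least $n^{3/2+\varepsilon}$. For an exactly recorded covariate, we find the estimator's limit law for $r$ up to any fixed fraction of $n$ below one. Its bias and variance are integrals against the semicircle law. When factor strengths are bounded below, the estimator matches least squares with observed factors throughout the model if and only if $r=o\{\min(n,p^{1/2})\}$. If instead the covariate has nonvanishing recording error, and confounding is bounded, a single extra factor multiplies every effect by $\min\{1,2/(1+t^2)\}$, where $t$ is proportional to the total squared effect. Stronger signals are therefore erased more completely. We give a rule for choosing $K$ that prevents this up to a threshold beyond which no valid test has power.

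*Some key words:* Confounding; High-dimensional factor analysis; Measurement error; Number of factors; Semicircle law.

## 1. Introduction

A common model for $p$ genomic measurements on $n$ samples is $Y=BX^\top+LC^\top+E$, where $X$ is the covariate of interest and $C$ holds $K$ unobserved covariates. Several methods estimate $L$ from the residuals of $Y$ on $X$, and then regress the naive estimate of $B$ on the estimated loadings (Gagnon-Bartsch et al., 2013; Lee et al., 2017; Wang et al., 2017). McKennan & Nicolae (2019) showed that this regression is shrunk towards zero unless the factors are strong. They multiplied its $k$th coefficient by $\hat\lambda_k/(\hat\lambda_k-\hat\rho)$, where $\hat\lambda_k$ is a sample eigenvalue and $\hat\rho$ estimates the mean noise variance. For known $K$, they proved equivalence to the oracle, that is, to least squares with $C$ observed.

For a factor that does not exist, this multiplier is of order $(p/n)^{1/2}$. One might therefore expect overestimating $K$ to be disastrous. Yet in their simulations, fitting twenty factors in place of ten cost almost nothing. What does the correction do to a superfluous factor, and when does it matter?

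Existing theory suggests that extra factors are harmless. Moon & Weidner (2015) proved this for panel regression with a fixed number of them, and Liao et al. (2026) developed a corresponding theory for principal components; see also Barigozzi & Cho (2020) and Fan & Liao (2022). Mauri & Dunson (2026) let the fitted dimension grow like $n^{2/5}$, using a prior that shrinks redundant components. None of these estimators amplifies the extra components. McKennan (2020) combines the eigenvalue correction with rank selection. To our knowledge, no limit law is available for confounder adjustment with a number of superfluous factors proportional to $n$.

We derive such a law, which accounts for the favourable behaviour when $X$ is exact. We then show that this behaviour is fragile. If $X$ is misclassified, or if its effect varies between individuals, the effects of interest form a faint factor of their own. The qualitative danger is known: Jaffe et al. (2015) observed that surrogate variables can remove biological heterogeneity, and Cardoso et al. (2026) showed that interactive fixed effects can absorb heterogeneous treatment effects. We show that the correction makes this happen for a factor of vanishing strength, which leaves the uncorrected estimator unchanged in the limit. We also find the exact fraction of each effect that survives.

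Section 2 describes the model and estimator, § 3 states the results, and § 4 evaluates the formulae. All proofs are in the Supplementary material below.

## 2. The model, the estimator and intuition

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $G_g$ for the $g$th row of a matrix $G$ viewed as a column vector, $e_g$ for a coordinate vector, and $P_X^\perp$ for projection on to the orthogonal complement of $X$. Limits are as $n\to\infty$. The parameters and the unit $g$ may depend on $n$.

### 2.2. A model for the data

We observe $X\in\mathbb R^n$ and
$$Y=B(X+H)^\top+LC^\top+E,\tag{1}$$
where $B=(\beta_1,\ldots,\beta_p)^\top$, $L\in\mathbb R^{p\times K}$ and $C\in\mathbb R^{n\times K}$. The errors $E_{gi}\sim N(0,\sigma_g^2)$ are independent, and everything else is nonrandom. The unobserved vector $H$ is orthogonal to $X$ and to the columns of $C$.

The usual model has $H=0$. Suppose instead that the responses depend on a vector $X^*$, such as true diagnosis or disease severity, with coefficients $B^*$. Write $X^*=aX+Cb+H^*$, with $H^*$ orthogonal to $X$ and $C$. If $a\neq0$, then (1) holds with $B=aB^*$ and $H=H^*/a$, after $B^*b^\top$ is absorbed into $L$. Thus $B$ already includes ordinary regression dilution. The oracle estimate $\hat\beta_g^{\rm OLS}$, from the design $(X\ C)$, is unbiased for $\beta_g$ whatever $H$ is.

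Let $\Omega=(X^\top X)^{-1}X^\top C$ and $C_2=P_X^\perp C$, and define
$$m=n-1-K,\quad \gamma=\frac mp,\quad \rho=\frac1p\sum_g\sigma_g^2,\quad \nu^2=\frac1p\sum_g\sigma_g^4,\quad w^2=1+\|\Omega\|^2 .$$
The size of the term $BH^\top$ is described by
$$\tau=n^{-1/2}\|H\|,\qquad \lambda_H=p^{-1}\|B\|^2\|H\|^2,\qquad t=\frac{\lambda_H}{\nu\gamma^{1/2}} .$$

### 2.3. Estimating $B$ with too many factors

**Algorithm 1** (McKennan & Nicolae, 2019, run with $\hat K=K+r$ factors). Let $Y_1=YX(X^\top X)^{-1}$ and $Y_2=YP_X^\perp$.

(a) Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_{n-1}$ be the nonzero eigenvalues of $p^{-1}Y_2^\top Y_2$, with unit eigenvectors $v_k$. Set
$$\hat L=n^{-1/2}Y_2(v_1\cdots v_{\hat K}),\qquad \hat\sigma_g^2=\frac{\sum_{k>\hat K}(Y_2v_k)_g^2}{n-1-\hat K},\qquad\hat\rho=\frac1p\sum_g\hat\sigma_g^2 .$$

(b) Set $\hat\Omega=Y_1^\top\hat L(\hat L^\top\hat L)^{-1}\operatorname{diag}\{\hat\lambda_k/(\hat\lambda_k-\hat\rho)\}$.

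(c) Set $\hat\beta_g=Y_{1g}-\hat\Omega\hat L_g$, $\ {\rm se}_g=n^{-1/2}\hat\sigma_g(1+\|\hat\Omega\|^2)^{1/2}$ and $z_g=\hat\beta_g/{\rm se}_g$.

The *uncorrected* estimator omits the diagonal matrix in (b).

### 2.4. Intuition

Noise eigenvalues lie within about $2\nu\gamma^{1/2}$ of $\rho$, and on this scale they follow the semicircle law (Bai & Yin, 1988). The uncorrected coefficient of a noise factor is of order $p^{-1/2}$. The correction raises it only to order $n^{-1/2}$, the size associated with an irrelevant random covariate.

The term $BH^\top$ behaves differently, because its loadings are proportional to $B$. Regressing $Y_1$ on those loadings would remove $B$ entirely. When $\lambda_H$ is small they are estimated so poorly that shrinkage prevents this, but the correction undoes the shrinkage.

## 3. Theoretical results

### 3.1. Assumptions

**Assumption 1.** The integer $K\ge1$ and the constants $c>1$ and $\varepsilon\in(0,1/6]$ are fixed.

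(a) $X^\top X=n$, $C_2^\top C_2=nI_K$ and $np^{-1}L^\top L=\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_K)$, with $\lambda_1\ge\cdots\ge\lambda_K>0$.

(b) For all $g$, $\sigma_g^2\in[c^{-1},c]$, and $\|L_g\|$, $|\beta_g|$ and $\tau$ are at most $c$.

(c) With $\lambda_*=\min(\lambda_K,1)$, we have $p\lambda_*^2\ge n^{3/2+\varepsilon}$ and $p\le n^c$.

(d) If $B$ has $s_B$ nonzero entries, then $\pi_B=ns_B/p=o\{\min(1,n^{-1/2}\lambda_K)\}$.

(e) $\kappa=r/m\in[0,1-\varepsilon]$.

Item (a) is a normalization. For moderately informative data, meaning $c^{-1}\le\lambda_K\le cn^{1/2}$, item (d) is the sparsity condition of McKennan & Nicolae (2019). Item (c) asks more of $p$ than they do, particularly when $\lambda_K$ is large. On the other hand, Assumption 1 needs no eigenvalue gaps, no bound on $\Omega$, and allows $\lambda_K\to0$.

### 3.2. Superfluous factors when the covariate is exact

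Let $\varpi$ be the semicircle law, with density $(2\pi)^{-1}(4-x^2)^{1/2}$ on $[-2,2]$. Let $q_\kappa\in[-2,2]$ satisfy $\varpi(q_\kappa,\infty)=\kappa$, and put
$$\mu_\kappa=\frac1{1-\kappa}\int_{-2}^{q_\kappa}x\,d\varpi,\qquad \varphi_\kappa(x)=\frac{1(x>q_\kappa)}{x-\mu_\kappa},\qquad a_j(\kappa)=\int\varphi_\kappa^j\,d\varpi\quad(j=1,2).$$

**Theorem 1.** *Suppose Assumption 1 holds and either $H=0$ or $r=0$. There are independent standard normal variables $\xi_1,\xi_2$ such that $n^{1/2}(\hat\beta_g^{\rm OLS}-\beta_g)=\sigma_gw\xi_1$ and*
$$n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=\Delta_g+\sigma_gw\,a_2(\kappa)^{1/2}\xi_2+o_p(w),\tag{2}$$
*where*
$$\Delta_g=(n\gamma)^{1/2}\left[\nu\{-\mu_\kappa-a_1(\kappa)\}\,\Omega\Lambda^{-1}L_g-\nu^{-1}\sigma_g^2a_1(\kappa)\beta_g\right].$$
*Moreover,*
$$\hat\sigma_g^2=\sigma_g^2+\tau^2\beta_g^2+o_p(1),\qquad 1+\|\hat\Omega\|^2=w^2\{1+a_2(\kappa)+o_p(1)\}.\tag{3}$$

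The variance is thus inflated by $1+a_2(\kappa)$, and by (3) the reported standard error accounts for this automatically. It does not account for the bias $\Delta_g$.

**Corollary 1.** *Suppose Assumption 1 holds and $H=0$.*

(i) *If $r=o(\lambda_*p^{1/2})$, then $(\hat\beta_g-\beta_g)/{\rm se}_g\to N(0,1)$ in distribution. If also $r=o(n)$, then*
$$n^{1/2}(\hat\beta_g-\hat\beta^{\rm OLS}_g)=o_p(w).\tag{4}$$

(ii) *Conversely, (4) implies $r=o(n)$. If $L_g=0$, $|\beta_g|\ge c^{-1}$ and $w\le c$, it also implies $r=o(p^{1/2})$.*

(iii) *If $\beta_g=0$, $|\Omega\Lambda^{-1}L_g|\ge w/(c\lambda_*)$ and $r/(\lambda_*p^{1/2})\to\infty$, then $|z_g|\to\infty$ in probability.*

When $\lambda_K$ is bounded below, the tolerance for oracle equivalence throughout the model is therefore exactly $r=o\{\min(n,p^{1/2})\}$. If in addition $p/n^2\to\infty$, inference is valid for every $r$ allowed by (e).

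### 3.3. Superfluous factors when the covariate is inexact

For $0\le t<\infty$, let $\varpi_t$ be the probability measure with density $(1-tx+t^2)^{-1}$ relative to $\varpi$, together with an atom of mass $1-t^{-2}$ at $t+t^{-1}$ when $t>1$. This is the spectral measure of a spiked Wigner matrix in the direction of its spike (Benaych-Georges & Nadakuditi, 2011; Noiry, 2021). Define
$$\theta(\kappa,t)=1-t\int\varphi_\kappa\,d\varpi_t,\qquad\theta(\kappa,\infty)=0 .$$

**Theorem 2.** *Suppose Assumption 1 holds, $\|\Omega\|\le c$, $\tau\ge c^{-1}$ and $r\ge1$. If $\kappa\to\kappa_0$ and $t\to t_0\in[0,\infty]$, then*
$$\hat\beta_g=\theta(\kappa_0,t_0)\beta_g+o_p(1).$$
*In particular, whenever $1\le r=o(n)$,*
$$\hat\beta_g=\min\left(1,\frac{2}{1+t_0^2}\right)\beta_g+o_p(1).\tag{5}$$

The loss is caused by the correction.

**Proposition 1.** *If Assumption 1 holds and $\|\Omega\|\le c$, the uncorrected estimates of $\beta_g$ based on $K+r$ and on $K$ factors differ by $o_p(1)$.*

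For larger $t$, the effects disappear even on the scale of their standard errors. The next result needs no lower bound on $\tau$.

**Theorem 3.** *Suppose Assumption 1 holds, $t\ge n^{1/4+\varepsilon}$ and $1\le r\le n^{3/4}$. Then $z_g\to N(0,1)$ in distribution, whatever the value of $\beta_g$.*

By contrast, Theorem 1 shows that with $r=0$ on the same data, $|z_g|\to\infty$ in probability whenever $n^{1/2}|\beta_g|/w\to\infty$.

*Remark* 1. These regimes are compatible with sparsity. Take $p=n^3$, with $\lambda_K$, $\tau$ and the nonzero effects all of order one. Item (d) allows $s_B=o(n^{3/2})$, and $t\asymp s_B/n$. Attenuation begins at $s_B\asymp n$, and all power is lost when $s_B\asymp n^{1.3}$. Throughout this range $\lambda_H\to0$.

### 3.4. Choosing the number of factors

The transition in (5) occurs at the point where the extra eigenvalue separates from the noise (Baik et al., 2005). Retaining every detectable factor is therefore unsafe. An alternative is to specify the weakest confounder against which protection is wanted.

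**Algorithm 2.** Given $\lambda_0>0$, run Algorithm 1 with
$$\hat K=\#\{k:\hat\lambda_k>\operatorname{median}(\hat\lambda_1,\ldots,\hat\lambda_{n-1})+\lambda_0\}.$$

**Theorem 4.** *Suppose Assumption 1(a)–(d) holds, $p\lambda_0^2\ge n^{3/2+\varepsilon}$ and $\lambda_K\ge(1+\varepsilon)\lambda_0$.*

(i) *If $\lambda_H\le(1-\varepsilon)\lambda_0$, then ${\rm pr}(\hat K=K)\to1$. Algorithm 2 satisfies (4), and $z_g$ is asymptotically standard normal when $\beta_g=0$.*

(ii) *Consider any test of $\beta_g=0$ with asymptotic level $\alpha$ under all the null sequences covered by (i), for all fixed $K$ and $c$. If $\lambda_H\ge(1+2\varepsilon)\lambda_0$, its power is at most $\alpha+o(1)$.*

Assumption 1 forces $\lambda_H\to0$. So if $\lambda_K$ is bounded below, any sufficiently small constant $\lambda_0$ removes the failures in Theorems 2 and 3. Part (ii) shows that protection against still weaker confounders has a price for every method.

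## 4. Numerical illustration

The numbers here are evaluations of the limiting formulae; we have not run simulations.

For small $\kappa$, $a_2(\kappa)\sim\kappa/4$, and $a_2(1/2)\approx0.24$. Spending half the residual degrees of freedom on superfluous factors thus raises the variance by about 24%. The same number of irrelevant Gaussian covariates would double it.

The simulation design of McKennan & Nicolae (2019) has $m=88$, $p=10^5$, $\nu^2\approx1.25$, and squared effects summing to about 800 for a binary covariate. Its ten superfluous factors give $a_2\approx0.04$, in keeping with the small loss of power they reported. Mislabelling five of its 100 samples gives $t\approx1$. Mislabelling ten gives $t\approx2$, at which (5) retains only 40% of each effect. That design has heavy-tailed errors and is denser than Assumption 1(d) allows, so these values only indicate scale.

## 5. Discussion

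With an exact covariate, the corrected estimator tolerates many superfluous factors. With an inexact one, a single extra factor can remove the effects of interest. A weak factor that is correlated with $X$, and whose removal eliminates many discoveries, may be a confounder or may be disease severity. The proof of Theorem 4(ii) shows that $Y$ alone cannot distinguish the two. This adds to the value of external evidence, such as the cell-composition analysis of McKennan & Nicolae (2019).

Our results concern one unit at a time, one covariate of interest, Gaussian errors and heterogeneity of rank one. We do not prove false discovery rate control.

## Supplementary material

### S1. Preliminaries

An event has *high probability* if its complement has probability smaller than every power of $n^{-1}$. Write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^{\epsilon}b$ with high probability for every $\epsilon>0$. Write $\lesssim$ for an inequality up to a constant, holding with high probability if random. With $\delta=n^{-1/4-\varepsilon/2}$, Assumption 1 gives
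$$\gamma^{1/2}\le(n/p)^{1/2}\le\delta\lambda_*,\qquad n^{1/2}\delta^2=n^{-\varepsilon},\qquad \delta^3\ge n^{-1},\qquad\lambda_H\lesssim\pi_B .$$

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $(X\ C)$. Put $\omega=\Omega^\top$ and $h=Q^\top H$, and let $\hat h=h/\|h\|$ when $h\ne0$. Define
$$y=n^{-1/2}YX,\qquad F=n^{-1/2}YC_2=n^{1/2}L+E_c,\qquad Z=YQ=Bh^\top+\Sigma^{1/2}G,$$
$$u=y-F\omega=n^{1/2}B+E_x-E_c\omega .$$
Here $\Sigma=\operatorname{diag}(\sigma_g^2)$, and $E_x$ and the columns of $E_c$ are independent $N(0,\Sigma)$. The $p\times m$ matrix $G$ is standard Gaussian and independent of them. Note that $u_g=n^{1/2}\hat\beta_g^{\rm OLS}$.

Let $S=p^{-1}(F\ Z)^\top(F\ Z)$, and write
$$S-\rho I=\begin{pmatrix}A&D^\top\\D&W\end{pmatrix}=V\Gamma V^\top+U\Xi U^\top,\qquad V=\begin{pmatrix}V_1\\V_2\end{pmatrix},\quad U=\begin{pmatrix}U_1\\U_2\end{pmatrix}.$$
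The diagonal matrix $\Gamma$ holds the $K$ largest eigenvalues and $\Xi$ holds the other $m$. The eigenvalues are almost surely distinct. The difference $\hat\rho-\rho$ is the mean of the $m-r$ smallest.

From now on $v_k$ denotes the $k$th eigenvector of $S$. Set
$$\Pi=\sum_{k\le\hat K}v_kv_k^\top,\qquad f=\sum_{k\le\hat K}\frac{v_kv_k^\top}{\hat\lambda_k-\hat\rho}=f_0+f_1,$$
where $f_0$ contains the terms with $k\le K$. Put
$$x_g=\begin{pmatrix}F_g\\Z_g\end{pmatrix},\qquad\bar\omega=\begin{pmatrix}\omega\\0\end{pmatrix},\qquad N=\begin{pmatrix}N_1\\N_2\end{pmatrix}=\begin{pmatrix}p^{-1}F^\top u+\hat\rho\omega\\p^{-1}Z^\top u\end{pmatrix}.$$
Then $p^{-1}(F\ Z)^\top y=(S-\hat\rho I)\bar\omega+N$, and Algorithm 1 gives the exact identities
$$\|\hat\Omega\|=\|\Pi\bar\omega+fN\|,\qquad n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=x_g^\top(I-\Pi)\bar\omega-x_g^\top fN.\tag{S1}$$

Let $M=(G^\top\Sigma G-p\rho I)/\{\nu(mp)^{1/2}\}$. Bernstein's inequality over a net of the sphere gives $\|M\|\lesssim1$. Expanding $Z^\top Z$ gives
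$$\|W/(\nu\gamma^{1/2})-M-t\hat h\hat h^\top\|\lesssim\lambda_H^{1/2}\to0.\tag{S2}$$
Gaussian tail bounds give $\|x_g\|\lesssim n^{1/2}$, $\|u\|\lesssim wp^{1/2}$ and $\|A-\Lambda\|\prec\gamma^{1/2}$. Hence $A\succeq\Lambda/2$ with high probability. Since $F^\top F=p(A+\rho I)$,
$$A^{-1}=\{I+O_\prec(\delta)\}\Lambda^{-1},\qquad\|FA^{-1/2}\|^2\lesssim p/\lambda_*,\qquad\|FA^{-1}\|^2\lesssim p/(\lambda_*\lambda_K).\tag{S3}$$

For $j=0,1$, the $k$th coordinate of $p^{-1}\{F^\top\Sigma^ju+\operatorname{tr}(\Sigma^{j+1})\omega\}$ has mean $O(\pi_B)$ and variance $O\{w^2(1+\lambda_k)/p\}$. Therefore
$$\Lambda^{-1}p^{-1}\{F^\top\Sigma^ju+\operatorname{tr}(\Sigma^{j+1})\omega\}=o_p(wn^{-1/2}).\tag{S4}$$
Also $u^\top\Sigma u=p\nu^2w^2\{1+o_p(1)\}$, because $\pi_B\to0$.

**Lemma S1.** *Let $d=\|DA^{-1/2}\|$. Then*
$$d^2\prec\gamma/\lambda_*+n^{-1/2}\lambda_H,\quad\|\Xi\|\lesssim\gamma^{1/2}+\lambda_H,\quad\|A^{1/2}U_1\|\lesssim d,\quad\|U_1\|\prec\delta,$$
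$$U_1^\top=-U_2^\top DA^{-1}+O_\prec(\delta\|\Xi\|/\lambda_K).\tag{S5}$$
*Furthermore, $\|N\|$ is both $O_p$ and $O_\prec$ of $w(\gamma^{1/2}+\pi_B)$, $\|f_0N\|\prec\delta w$, and*
$$x_g^\top f_0N=(\hat\rho-\rho)\,n^{1/2}\,\Omega\Lambda^{-1}L_g+o_p(w).\tag{S6}$$

*Proof.* We have $D=p^{-1}(G^\top\Sigma^{1/2}F+hB^\top F)$ and $\|F^\top B\|\lesssim(ns_B)^{1/2}\|B\|$. With (S3), these give the bound on $d$. In particular $d^2\prec\delta^2\lambda_K$.

Interlacing gives $\Gamma\succeq\lambda_KI/2$ and $\Xi\preceq\|W\|I$. Also $S-\rho I\succeq\operatorname{diag}(0,W-DA^{-1}D^\top)$. Thus $|\hat\rho-\rho|\le\|\Xi\|\lesssim\gamma^{1/2}+\lambda_H\lesssim\delta\lambda_K$. The eigenvector equation
$$U_1=A^{-1}U_1\Xi-A^{-1}D^\top U_2$$
now gives both bounds on $U_1$, and then (S5).

Orthogonality gives $\|V_2\|=\|U_1\|$ and $V_1V_1^\top=I-U_1U_1^\top$. The eigenvector equation for $V$ reads $\Gamma^{-1}V_1^\top=V_1^\top A^{-1}-\Gamma^{-1}V_2^\top DA^{-1}$. Together these imply
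$$\|f_0-\operatorname{diag}(\Lambda^{-1},0)\|\prec\delta/\lambda_K .$$

The bound on $N$ follows from that on $\hat\rho-\rho$, the moments preceding (S4), $\lambda_1\lesssim n$, the formula $N_2=p^{-1}(G^\top\Sigma^{1/2}u+hB^\top u)$, and Gaussian tail bounds. It implies $\|N\|\prec w\delta\lambda_K$. Consequently $\|f_0N\|\prec\delta w$ and $x_g^\top f_0N=F_g^\top\Lambda^{-1}N_1+O_\prec(n^{1/2}\delta^2w)$. Now (S4) with $j=0$ yields (S6). ∎

### S2. The noise spectrum

We use the resolvent method for local laws (Erdős et al., 2009; Knowles & Yin, 2013). Ding & Wang (2023) prove local laws for $p\gg n$; we derive the version needed here directly.

Fix a large constant $T$, and put $\eta_0=n^{-1/2-\varepsilon/2}$. Consider $z$ with $|\Re z|\le T$ and $\eta=\Im z\in[\eta_0,1]$. Define
$$R=(M-z)^{-1},\qquad s=m^{-1}\operatorname{tr}R,\qquad\Psi=(n\eta)^{-1/2},\qquad\tilde v=m^{-1/2}G^\top v\quad(v\in\mathbb R^p).$$
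Let $s_0$ be the Stieltjes transform of $\varpi$. The estimates below hold simultaneously in $z$, by a union bound over a polynomially fine net.

Up to a multiple of the identity, $M=\gamma^{1/2}\nu^{-1}\sum_j\sigma_j^2\tilde e_j\tilde e_j^\top$. A superscript $[j]$ or $[jk]$ means that the indicated summands are deleted.

**Lemma S2.** *We have $|s|\lesssim1$ and $|s-s_0|\prec(\delta+\Psi)/\eta$. For unit vectors $v,v'$ independent of $G$,*
$$\tilde v^\top R\tilde v'=s\,v^\top v'+O_\prec\Big(\Psi+\gamma^{1/2}\sum_j|v_jv_j'|\Big).\tag{S7}$$
*Finally, $\lambda_{\max}(M)\le2+o_p(1)$.*

*Proof.* The law of $M$ is orthogonally invariant, and $\|R\|_F^2=m\Im s/\eta$. The Hanson–Wright inequality therefore gives
$$R_{11}=s+O_\prec\{\Psi(1+|s|)^{1/2}\}.$$
Let $R'$ be the resolvent of $M$ with its first row and column deleted, so that $|\operatorname{tr}R'-\operatorname{tr}R|\lesssim\eta^{-1}$. Given the other columns of $G$, the off-diagonal part of the first column of $M$ is centred Gaussian with covariance $m^{-1}\{I+O_\prec(\gamma^{1/2})\}$. Also $M_{11}\prec n^{-1/2}$. By the Schur complement formula,
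$$1/R_{11}=-z-s+O_\prec\{\Psi(1+|s|)^{1/2}+\gamma^{1/2}m^{-1}\|R'\|_1\},$$
where $\|\cdot\|_1$ is the trace norm. Since $\|R'\|_1\le m^{1/2}\|R'\|_F$, the error is $O_\prec\{n^{-\varepsilon/4}(1+|s|)^{1/2}\}$.

The two displays are incompatible with $|s|=T+3$. As $|s|\le1$ at $\eta=1$, continuity gives $|s|\le T+3$ throughout. Each interval of length $\eta_0$ then contains $O(m\eta_0)$ eigenvalues, so $m^{-1}\|R'\|_1\lesssim\log n$. Multiplying the displays gives
$$(s-s_0)(s-1/s_0)=s^2+zs+1\prec\delta+\Psi .$$
Since $\Im(1/s_0)\le-\eta$, the bound on $s-s_0$ follows.

The Sherman–Morrison and Hanson–Wright formulae give, uniformly in $j\ne k$,
$$\tilde e_j^\top R\tilde e_j=s+O_\prec(\gamma^{1/2}+\Psi),\qquad \tilde e_j^\top R\tilde e_k=\{1+O_\prec(\gamma^{1/2})\}\,\tilde e_j^\top R^{[jk]}\tilde e_k\prec\Psi .$$
Multiplying the rows of $G$ by independent random signs preserves its law and leaves $M$ unchanged. The off-diagonal part of $\tilde v^\top R\tilde v'$ is then a quadratic form in those signs, with coefficient matrix of Frobenius norm $O_\prec(\Psi)$. This proves (S7).

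For the last claim, let $g_1\in\mathbb R^p$ and $g_2\in\mathbb R^m$ be independent standard Gaussian vectors. The Sudakov–Fernique inequality gives
$$\mathbb E\|\Sigma^{1/2}G\|\le\mathbb E\max_{\|x\|=1}\big(x^\top\Sigma^{1/2}g_1+\|\Sigma^{1/2}x\|\,\|g_2\|\big).$$
Both variables are within $O_p(1)$ of their means, by Gaussian concentration. With $x_0=\Sigma^{1/2}g_1/\|\Sigma^{1/2}g_1\|$, the quantity being maximized is at most
$$\|\Sigma^{1/2}g_1\|(1-\|x-x_0\|^2/2)+\|g_2\|(\|\Sigma^{1/2}x_0\|+c^{1/2}\|x-x_0\|).$$
Maximizing over $\|x-x_0\|$ gives $(p\rho)^{1/2}+\nu(m/\rho)^{1/2}+o_p(m^{1/2})$. Squaring proves the claim. ∎

Put $\bar\Xi=\Xi/(\nu\gamma^{1/2})$ and define
$$\mathcal B_\psi(v,v')=m^{-1}v^\top ZU_2\,\psi(\bar\Xi)\,U_2^\top Z^\top v' .$$

**Lemma S3.** *Let $H=0$. The empirical spectral distribution of $\bar\Xi$ is within $O_\prec(\delta)$ of $\varpi$ in Kolmogorov distance. The following hold simultaneously over functions $\psi$ with supremum and total variation bounded by a constant.*

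(i) *Simultaneously for $v,v'$ in the span of $u$, $e_g$ and the columns of $F$,*
$$\mathcal B_\psi(v,v')=v^\top\Sigma v'\int\psi\,d\varpi+O_\prec(\delta\|v\|\|v'\|).$$

(ii) *For a unit vector $v$ that is a function of $(E_x,E_c)$ and has $v_g=0$,*
$$\tilde e_g^\top U_2\psi(\bar\Xi)U_2^\top\tilde v=\tilde e_g^\top\psi(M^{[g]})\tilde v+O_\prec(\eta_0),\qquad\tilde v^\top\psi(M^{[g]})\tilde v=\int\psi\,d\varpi+O_\prec(\delta).$$

*Proof.* Condition on $(E_x,E_c)$. Choose $T$ so that the spectra of $M$, $M^{[g]}$ and $\bar\Xi$ lie in $I_T=[-T+1,T-1]$ with high probability. The rescaled entries of $\Gamma$ lie outside $[-T,T]$.

We first record a smoothing bound. Let $\chi$ be a signed measure. Suppose $|\chi|$ has total mass $O_\prec(1)$ and gives mass $O_\prec(\eta_1)$ to each interval of length $\eta_1\ge\eta_0$ in $[-T,T]$. Suppose its Stieltjes transform is $O_\prec(\eta_1/\eta)$ for $|\Re z|\le T$ and $\eta_1\le\eta\le1$. Then
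$$\sup_{\text{intervals }I\subset I_T}|\chi(I)|\prec\eta_1.\tag{S8}$$
Indeed, write $1_I$ as a Cauchy integral over the rectangle $I\times[-1,1]$. The part with $|\Im z|\ge\eta_1$ contributes $O_\prec(\eta_1\log n)$. At an endpoint $b$ of $I$, the remaining segment has kernel of modulus $\pi^{-1}\arctan(\eta_1/|x-b|)$. Its integral against $|\chi|$ is also $O_\prec(\eta_1\log n)$. Integration by parts extends (S8) to functions of bounded variation on $I_T$.

Let $\tilde R$ be the lower right block of $\{(S-\rho I)/(\nu\gamma^{1/2})-z\}^{-1}$. Put $P=\Sigma^{1/2}F(F^\top\Sigma F)^{-1/2}$ and $\tilde P=m^{-1/2}G^\top P$. The columns of $P$ are orthonormal, and $\|P_g\|\lesssim\gamma^{1/2}$. The Schur complement formula gives $\tilde R=(M-z-\tilde PJ\tilde P^\top)^{-1}$, where $J$ is $K\times K$ and
$$\|J\|\lesssim\gamma^{1/2}\|(A+\rho I)(A-\nu\gamma^{1/2}z)^{-1}\|\lesssim\delta .$$
By Woodbury's identity and (S7), for unit vectors $v,v'$,
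$$\tilde v^\top(\tilde R-R)\tilde v'\prec\delta\,\|\tilde P^\top R\tilde v\|\,\|\tilde P^\top R\tilde v'\|\prec\delta.\tag{S9}$$
If $v_g=0$, Sherman–Morrison also gives $\tilde v^\top(R^{[g]}-R)\tilde v\prec\gamma^{1/2}\Psi^2$.

All these quadratic forms, and $\tilde e_g^\top R^{[g]}\tilde e_g$, are thus $O_\prec(1)$. Their spectral measures therefore satisfy the mass conditions of (S8). By Cauchy–Schwarz, so do the measures of the bilinear forms.

Since $\Psi\le\delta$ for $\eta\ge\delta$, we may apply (S8) with $\eta_1=\delta$. This gives (i), by bilinearity over a basis of at most $K+2$ vectors, and the second part of (ii). It also gives the Kolmogorov bound for $M$, which interlacing transfers to $\bar\Xi$.

Finally, (S7) gives $\|\tilde P^\top R\tilde e_g\|\prec\delta+\Psi$, and $\tilde e_g^\top R\tilde v\prec\Psi$ when $v_g=0$. By (S9) and Sherman–Morrison,
$$\tilde e_g^\top(\tilde R-R^{[g]})\tilde v\prec\delta^2+\delta\Psi\lesssim\eta_0/\eta .$$
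Applying (S8) with $\eta_1=\eta_0$ completes the proof. ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\xi_1=(u_g-n^{1/2}\beta_g)/(\sigma_gw)$. Define
$$k_0=FA^{-1}\omega,\qquad k_1=FA^{-1}N_1,\qquad k_2=p^{-1}FA^{-1}F_g .$$
Assumption 1(d) implies $\pi_B^2\lesssim n^{-1/2}\lambda_*\lambda_K$. So (S3) and Lemma S1 give
$$\|k_0\|\prec\frac{wp^{1/2}}{\lambda_*},\quad|k_{0g}|\prec\frac{wn^{1/2}}{\lambda_*},\quad\|k_1\|\prec wp^{1/2}n^{-1/4},\quad|k_{1g}|\prec wn^{1/2}\delta,\quad\|k_2\|\prec\delta.\tag{S10}$$

*Step 1: the case $r=0$.* Interlacing gives $|\operatorname{tr}\Xi-\operatorname{tr}W|\lesssim\gamma^{1/2}+\lambda_H$, and $\operatorname{tr}W\prec\gamma^{1/2}+\lambda_H$. Thus $\hat\rho-\rho\prec\delta\lambda_K/n$, and (S6) is $o_p(w)$.

Since $U_2U_2^\top=I+O_\prec(\delta^2)$, (S5) gives
$$x_g^\top(I-\Pi)\bar\omega=-p^{-1}Z_g^\top(hB^\top k_0+G^\top\Sigma^{1/2}k_0)+O_\prec(n^{1/2}\delta^2w).$$
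The term involving $h$ is $O_p(wn^{1/2}\pi_B/\lambda_K)$. In the other term, row $g$ of $G$ contributes $O_\prec(n|k_{0g}|/p)$. The remaining rows are independent of $Z_g$ and contribute $O_\prec(n^{1/2}\|k_0\|/p)$. All three are $o_p(w)$, which proves (2).

For (3), use $m\hat\sigma_g^2=\|U^\top x_g\|^2=\|Z_g\|^2+o_p(n)$ and $\|\Pi\bar\omega+f_0N-\bar\omega\|\prec\delta w$.

*Step 2: the spectral weights.* From now on $H=0$ and $r\ge1$. Let $\hat q$ be the $r$th largest entry of $\bar\Xi$, and set
$$\hat\mu=\frac{\hat\rho-\rho}{\nu\gamma^{1/2}},\qquad\hat\varphi(x)=\frac{1(x\ge\hat q)}{x-\hat\mu},\qquad\text{so that}\quad f_1=\frac{U\hat\varphi(\bar\Xi)U^\top}{\nu\gamma^{1/2}} .$$
By the Kolmogorov bound and the bounded support, $\varpi(\hat q,\infty)=\kappa+O_\prec(\delta)$ and $\hat\mu=\mu_\kappa+O_\prec(\delta)$. The gap $q_\kappa-\mu_\kappa$ is bounded below for $\kappa\le1-\varepsilon$. Hence $\hat\varphi$ has bounded variation and $\int\hat\varphi^j\,d\varpi=a_j+O_\prec(\delta)$.

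Equation (S5) gives
$$\begin{aligned}U^\top\bar\omega&=-p^{-1}U_2^\top Z^\top k_0+O_\prec(\delta^2w),\\U^\top N&=p^{-1}U_2^\top Z^\top(u-k_1)+O_\prec(\gamma^{1/2}\delta^2w),\\U^\top x_g&=U_2^\top Z^\top(e_g-k_2)+O_\prec(n^{1/2}\delta^2).\end{aligned}$$
With $\psi=1(x<\hat q)$, it follows that
$$x_g^\top(I-\Pi)\bar\omega=-\gamma\mathcal B_\psi(e_g-k_2,k_0)+o_p(w),$$
$$x_g^\top f_1N=\nu^{-1}\gamma^{1/2}\mathcal B_{\hat\varphi}(e_g-k_2,u-k_1)+o_p(w).$$

*Step 3: the bias.* Lemma S3(i) and (S10) give
$$\gamma\mathcal B_\psi(e_g-k_2,k_0)\prec\gamma(|k_{0g}|+\delta\|k_0\|)\prec n^{-\varepsilon}w,$$
$$\gamma^{1/2}\mathcal B_{\hat\varphi}(e_g-k_2,k_1)\prec\gamma^{1/2}(|k_{1g}|+\delta\|k_1\|)\prec n^{-\varepsilon/2}w .$$
Using also (S3) and (S4) with $j=1$,
$$\gamma^{1/2}\mathcal B_{\hat\varphi}(k_2,u)=a_1\gamma^{1/2}k_2^\top\Sigma u+o_p(w)=-a_1\nu^2(n\gamma)^{1/2}\Omega\Lambda^{-1}L_g+o_p(w).$$
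Write $u=u_ge_g+u^\circ$. Then
$$\gamma^{1/2}u_g\mathcal B_{\hat\varphi}(e_g,e_g)=(n\gamma)^{1/2}\sigma_g^2a_1\beta_g+o_p(w).$$
By Step 2, (S6) equals $\nu\mu_\kappa(n\gamma)^{1/2}\Omega\Lambda^{-1}L_g+o_p(w)$. Substitution in (S1) yields
$$n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})=\Delta_g-\nu^{-1}\gamma^{1/2}\mathcal B_{\hat\varphi}(e_g,u^\circ)+o_p(w).$$

*Step 4: the Gaussian term.* Put $v=\Sigma^{1/2}u^\circ/\|\Sigma^{1/2}u^\circ\|$. Since $n^{1/2}\eta_0=n^{-\varepsilon/2}$, Lemma S3(ii) gives
$$\nu^{-1}\gamma^{1/2}\mathcal B_{\hat\varphi}(e_g,u^\circ)=\sigma_gw\{1+o_p(1)\}\,G_g^\top\hat\varphi(M^{[g]})\tilde v+o_p(w).$$
The vector $G_g$ is independent of $(M^{[g]},\tilde v,\xi_1)$, but not of $\hat\varphi$. To remove this dependence, note that intervals $I$ produce only $O(m^2)$ distinct projections $1_I(M^{[g]})$. A conditional Gaussian union bound therefore gives, simultaneously in $I$,
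$$G_g^\top1_I(M^{[g]})\tilde v\prec\|1_I(M^{[g]})\tilde v\|\prec\{\varpi(I)+\delta\}^{1/2}.$$
The difference $\hat\varphi-\varphi_\kappa$ is the sum of two functions. One has bounded variation and is supported on an interval of $\varpi$-mass $O_\prec(\delta)$. The other has supremum and variation $O_\prec(\delta)$. Summation by parts shows that replacing $\hat\varphi$ by $\varphi_\kappa$ costs $O_\prec(\delta^{1/2})$.

Given $(M^{[g]},\tilde v,\xi_1)$, the variable $-G_g^\top\varphi_\kappa(M^{[g]})\tilde v$ is centred Gaussian with variance $a_2+O_\prec(\delta)$. Let $\xi_2$ be its standardized version, or $G_{g1}$ if the variance is zero. This proves (2).

*Step 5: the standard error.* By Step 2 and Lemma S3(i),
$$\hat\sigma_g^2=(1-\kappa)^{-1}\mathcal B_\psi(e_g,e_g)+o_p(1)=\sigma_g^2+o_p(1),$$
$$\|f_1N\|^2=(\nu^2p)^{-1}\mathcal B_{\hat\varphi^2}(u,u)+o_p(w^2)=w^2\{a_2+o_p(1)\}.$$
Both $\|U^\top\bar\omega\|$ and $\|f_0N\|$ are $O_\prec(\delta w)$, so (S1) gives (3). ∎

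*Proof of Corollary 1.* On $[0,1-\varepsilon]$, each of $a_1$, $a_2$ and $-\mu_\kappa$ lies between positive multiples of $\kappa$. The same holds for $-\mu_\kappa-a_1$. To see this, recall that the principal value of $\int(x-x')^{-1}d\varpi(x')$ is $x/2$ for $|x|<2$. Jensen's inequality and antisymmetry give
$$(1-\kappa)a_1\le\iint_{x'<q_\kappa<x}\frac{d\varpi(x')\,d\varpi(x)}{x-x'}=\frac12\int_{q_\kappa}^2x\,d\varpi=-\frac{(1-\kappa)\mu_\kappa}2 .$$

Thus $|\Delta_g|/w\lesssim r/(\lambda_*p^{1/2})$ always, and this order is attained in case (iii). In the second case of (ii), $|\Delta_g|/w\asymp r/p^{1/2}$. The Gaussian term in (2) is $o_p(w)$ exactly when $\kappa\to0$. All the claims now follow from Theorem 1. ∎

### S4. Proofs for an inexact covariate

**Lemma S4.** *Suppose Assumption 1(a)–(d) holds and $\lambda_H>0$. For large $n$, the law of $Y$ is also that of model (1) with $K+1$ factors, bounded loadings, $B=0$ and $H=0$. Its smallest factor eigenvalue is $\{1+o(1)\}\lambda_H$.*

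*Proof.* Take loadings $(L,\tau B)$ and factors $(C,(X+H)/\tau)$. The residual factors $(C_2,H/\tau)$ are orthogonal with squared norms $n$. The loading Gram matrix, scaled by $n/p$, has diagonal blocks $\Lambda$ and $\lambda_H=o(\lambda_K)$. Its normalized off-diagonal block satisfies
$$\lambda_H^{-1/2}\|\Lambda^{-1/2}np^{-1}\tau L^\top B\|\le c(\pi_B/\lambda_K)^{1/2}\to0 .$$
This gives the eigenvalue claim, and a rotation restores Assumption 1(a). ∎

*Proof of Theorem 3.* We have $p\lambda_H^2=\nu^2mt^2\gtrsim n^{3/2+2\varepsilon}$. The representation in Lemma S4 therefore satisfies Assumption 1, with a larger $c$. It has $r-1=o(\lambda_Hp^{1/2})$ superfluous factors, and all its effects are zero. Apply Corollary 1(i). ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume that $t\ge n^{2/5}$ for all $n$ or that $t\le n^{2/5}$ for all $n$. In the first case, Theorem 1 applied to the representation in Lemma S4 gives $\hat\beta_g=o_p(1)$, as required. Assume the second.

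Let $O$ be the orthogonal polar factor of $U_2$, so that $\|U_2-O\|\prec\delta^2$, and put $\tilde M=O\bar\Xi O^\top$. The equation $DU_1+WU_2=U_2\Xi$ and Lemma S1 give $\|\tilde M-W/(\nu\gamma^{1/2})\|\prec\delta+tn^{-1/2}$. By (S2),
$$\|\tilde M-M-t\hat h\hat h^\top\|=o_p(1).\tag{S11}$$

Since $\tau\ge c^{-1}$, we have $np^{-1}\|L^\top B\|\lesssim(\lambda_H\pi_B)^{1/2}$. Hence $\|N_1\|\prec\gamma^{1/2}+(\lambda_H\pi_B)^{1/2}$, and
$$\gamma^{-1/2}\|U_1^\top N_1\|\lesssim\gamma^{-1/2}d\,\|A^{-1/2}N_1\|\prec\delta+tn^{-1/2}.$$
Put $v=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$. Expanding $N_2$ and $Z_g$ gives, in norm,
$$\frac{OU^\top N}{\nu\gamma^{1/2}}=w\tilde v+\frac t\tau\hat h+o_p(1),\qquad n^{-1/2}OU^\top x_g=\tau\beta_g\hat h+\sigma_g\tilde e_g+o_p(1).$$

Define $\hat\varphi$ as before. By (S11) and Lemma S2, the spectral distribution of $\tilde M$ tends to $\varpi$, its eigenvalues are bounded below, and all but the largest are at most $2+o_p(1)$. The largest is retained because $r\ge1$. Thus $\hat\mu\to\mu_{\kappa_0}$ in probability, and both $\hat\varphi(x)$ and $x\hat\varphi(x)$ are bounded with probability tending to one. On the spectrum of $\tilde M$, $\hat\varphi-\varphi_{\kappa_0}\to0$ uniformly in probability outside any neighbourhood of $q_{\kappa_0}$.

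Let $\zeta=\hat\varphi(\tilde M)(w\tilde v+t\hat h/\tau)$. Since $t\hat h=\tilde M\hat h-M\hat h+o_p(1)$, we have $\|\zeta\|=O_p(1)$. Equation (S1) and Lemma S1 now give
$$\hat\beta_g=\beta_g-(\tau\beta_g\hat h+\sigma_g\tilde e_g)^\top\zeta+o_p(1).\tag{S12}$$

For fixed $z$, the $3\times3$ matrix of bilinear forms of $R$ in $(\hat h,\tilde e_g,\tilde v)$ tends in probability to $s_0I_3$. This follows from Lemma S2 and, for the entries involving $\hat h$, from orthogonal invariance. By (S11) and Sherman–Morrison,
$$(\tilde M-z)^{-1}=R-\frac{tR\hat h\hat h^\top R}{1+t\hat h^\top R\hat h}+o_p(1).\tag{S13}$$

Suppose $t_0<\infty$. By (S13), the spectral measures of $\tilde M$ in $\tilde e_g$ and in $\tilde v$ tend to $\varpi$, and the three cross measures tend to zero. The measure in $\hat h$ has limiting transform $s_0/(1+t_0s_0)$, which Stieltjes inversion identifies as that of $\varpi_{t_0}$. None of the limits has an atom at $q_{\kappa_0}$. The inner product in (S12) is therefore $\beta_gt_0\int\varphi_{\kappa_0}d\varpi_{t_0}+o_p(1)$.

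Suppose $t_0=\infty$. Then $\hat h$ is within $o_p(1)$ of a leading eigenvector of $\tilde M$, whose eigenvalue diverges. Consequently $\hat\varphi(\tilde M)\hat h=o_p(1)$ and
$$\zeta=\hat h/\tau+\hat\varphi(\tilde M)k+o_p(1),\qquad k=w\tilde v-M\hat h/\tau .$$
Using $RM=I+zR$ in (S13) gives $\tilde e_g^\top(\tilde M-z)^{-1}k=o_p(1)$. The spectral measure in $\tilde e_g$ still tends to $\varpi$, and $\|k\|=O_p(1)$. Hence $\tilde e_g^\top\hat\varphi(\tilde M)k=o_p(1)$. As $\tilde e_g^\top\hat h=o_p(1)$, the inner product in (S12) is $\beta_g+o_p(1)$.

Finally, $\varphi_0(x)=x^{-1}1(x>2)$, so only the atom of $\varpi_t$ contributes to $\theta(0,t)$. Thus $\theta(0,t)=1$ for $t\le1$, while for $t>1$
$$\theta(0,t)=1-\frac{t(1-t^{-2})}{t+t^{-1}}=\frac2{1+t^2}.\qquad∎$$

*Proof of Proposition 1.* The difference between the two estimates is
$$-n^{-1/2}x_g^\top\sum_{k=K+1}^{K+r}\hat\lambda_k^{-1}v_kv_k^\top\{(S-\hat\rho I)\bar\omega+N\}.$$
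These eigenvalues are $\rho+o_p(1)$ uniformly. The difference is therefore $O_p(\|\Xi\|+\|N\|)=o_p(1)$ by Lemma S1. ∎

*Proof of Theorem 4.* Interlacing and (S2) show that the median eigenvalue is $\rho+O_p(\gamma^{1/2})$, and that
$$\hat\lambda_{K+1}\le\rho+\lambda_H+O_p(\gamma^{1/2}),\qquad\hat\lambda_K\ge\rho+\lambda_K-O_\prec(\gamma^{1/2}).$$
Since $\gamma^{1/2}\le\delta\lambda_0$, we obtain ${\rm pr}(\hat K=K)\to1$ under (i). The rest of (i) is Theorem 1 with $r=0$.

Under (ii), Lemma S4 represents the same law as a model with $B=0$, $H=0$ and smallest factor eigenvalue eventually above $(1+\varepsilon)\lambda_0$. This is a null sequence covered by (i), so the rejection probability is at most $\alpha+o(1)$. ∎
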